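# Large Deviations of the LASSO Cost under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal value OPT(A) of the LASSO with a fixed penalty as $m/n\to\delta>0$. The $m\times n$ matrix $A$ has i.i.d. centered entries of variance $1/m$, assumed only to be uniformly square integrable after scaling. The signal and the noise are deterministic, their empirical laws converge together with their second moments, and the noise level is positive. We show that OPT(A) converges to its universal limit exponentially fast. For a fixed entry law, we find the exponential rate of the whole lower tail, at all but countably many levels. It combines the Gaussian rate with a rate-distortion function of the noise. This rate is universal near the limit exactly when the limiting noise law is sub-Gaussian. It is universal at every level when that law is centered Gaussian and, for the zero signal, only then. Near the limit, the rate of the upper tail is universal for every noise law.

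## 1 Statement of the Result

For a signal $x_0\in\mathbb R^n$, a noise vector $w\in\mathbb R^m$, a sensing matrix $A\in\mathbb R^{m\times n}$ and $\lambda>0$, the LASSO cost is
$$\mathrm{OPT}(A)=\frac1n\min_{x\in\mathbb R^n}\mathcal C(x,A),\qquad \mathcal C(x,A)=\frac12\|A(x-x_0)-w\|^2+\lambda\|x\|_1 .$$
Nguyen [Ngu17] proved that $\mathrm{OPT}(A)$ converges in probability to a constant $\mathrm{OPT}^*$ that does not depend on the law of the entries. He assumed more than four moments for the entries, and $\delta\ne1$. We determine how unlikely a deviation from $\mathrm{OPT}^*$ is, and when the answer is itself universal. Our setting throughout is the following.

- The parameter $\lambda>0$ is fixed and $m/n\to\delta\in(0,\infty)$.
- The vectors $x_0$ and $w$ are deterministic. Their empirical laws converge weakly, together with their second moments, to the laws of square integrable variables $X_0$ and $W$. Moreover $\sigma^2=\mathbb EW^2>0$.
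- The entries of $\sqrt mA$ are i.i.d. with mean 0 and variance 1. Their law may depend on $n$, provided that $mA_{11}^2$ is uniformly integrable. Every fixed law with mean 0 and variance 1 qualifies.

Section 1.2 defines two Gaussian rates $I_G(t;\sigma)$ and $\Lambda^*(t)$ and a constant $V>0$. They depend on the model only through $\delta,\lambda,\sigma$ and the law of $X_0$.

The entry law enters as follows. Let $\mathcal Q$ be the set of laws of finite linear combinations of independent copies of $A_{11}$, for any $n$. For $0<r\le\sigma$ and $t>0$ put
$$J(r)=\inf\big\{\mathrm{KL}(P_{W,\Xi}\,\|\,P_W\otimes Q):\ Q\in\mathcal Q,\ \mathbb E(W-\Xi)^2\le r^2\big\},\tag1$$
$$I(t)=\inf_{0<r\le\sigma}\{I_G(t;r)+\delta J(r)\}.\tag2$$
In (1), $\Xi$ is any real variable coupled with $W$. The function $I$ is non-increasing. Since $J(\sigma)=0$, we have $I\le I_G(\cdot\,;\sigma)$.

**Theorem 1.** *In the above setting the following hold.*

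*(a) For each $\epsilon>0$ there is $c>0$ such that $\mathbb P(|\mathrm{OPT}(A)-\mathrm{OPT}^*|\ge\epsilon)\le e^{-cn}$ for all large $n$.*

*(b) For $0<t<\mathrm{OPT}^*$, every limit point of*
$$-\frac1n\log\mathbb P(\mathrm{OPT}(A)\le t)$$
*lies in $[I(t+),I_G(t;\sigma)]$. If the law of $\sqrt mA_{11}$ is fixed, this sequence converges to $I(t)$ whenever $I$ is continuous at $t$.*

*(c) There is $\epsilon_0>0$, depending only on $\delta,\lambda,\sigma$ and the law of $X_0$, such that for $\mathrm{OPT}^*<t<\mathrm{OPT}^*+\epsilon_0$,*
$$-\frac1n\log\mathbb P(\mathrm{OPT}(A)\ge t)\to\Lambda^*(t).$$

The function $I_G(\cdot\,;\sigma)$ is continuous on $(0,\mathrm{OPT}^*)$. Hence the lower tail has the Gaussian rate on any open interval where $I=I_G(\cdot\,;\sigma)$. The next theorem shows how this depends on the noise.

**Theorem 2.** *In the same setting the following hold.*

*(a) If $\mathbb EW^4<\infty$, then $I(t)\sim I_G(t;\sigma)\sim(\mathrm{OPT}^*-t)^2/(2V)$ as $t\uparrow\mathrm{OPT}^*$.*

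*(b) If $W$ is sub-Gaussian, then $I=I_G(\cdot\,;\sigma)$ on a left neighborhood of $\mathrm{OPT}^*$. When $\mathbb EW=0$, one neighborhood serves for all entry laws. If $W$ is not sub-Gaussian, then normalized Student $t_5$ entries give $I<I_G(\cdot\,;\sigma)$ throughout an open left neighborhood of $\mathrm{OPT}^*$.*

*(c) If $W\sim\mathsf N(0,\sigma^2)$, then $I=I_G(\cdot\,;\sigma)$ on all of $(0,\mathrm{OPT}^*)$. If $W$ has any other law and $X_0=0$, then some fixed sub-Gaussian entry law gives $I(t)<I_G(t;\sigma)$ for all small $t>0$.*

Theorem 1(a) already contains the main theorem of [Ngu17], with weaker hypotheses and a stronger conclusion.

Universality for regularized regression has been developed in [KM11, MN17, MS22, HS23], and for further dependent designs in [LS24, KS26]. These results describe typical behavior, and their comparison errors are too large to resolve exponentially rare events. For Gaussian matrices, exponential concentration for the LASSO is proved in [MM21].

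The closest work on large deviations is [BCCV26]. It computes the rate of the LASSO cost by the non-rigorous replica method, for a Gaussian matrix and averaging over a random signal and Gaussian noise. Our function $\Psi$ below is the analog of their action with the signal and the noise held fixed. For the top eigenvalue of sub-Gaussian Wigner matrices, [AGH21, CDG23] found a rate that is universal near the edge and can change further out through localization. We borrow their idea of separating the localized part of an optimizer. The quantity (1) comes from lossy compression with a mismatched random codebook [DK02].

After the notation and the formulas, Section 2 gives a comparison principle and Section 3 treats Gaussian matrices. Sections 4 and 5 prove the theorems.

### 1.1 Notations

The matrix $G$ has i.i.d. $\mathsf N(0,1/m)$ entries. The variable $Z$ is standard normal, with density $\varphi$, and independent of everything else. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal W_2$ for the quadratic Wasserstein distance. For a convex function $\ell$ and $\mu>0$, the Moreau envelope is
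$$\ell^\mu(y)=\min_{y'}\{\ell(y')+\|y-y'\|^2/(2\mu)\}.$$
It decreases in $\mu$, and $(\ell^\mu)^{\mu'}=\ell^{\mu+\mu'}$.

Constants $C$ do not depend on $n$ or $\epsilon$, while $C_\epsilon$ may depend on $\epsilon$. A term $o_\epsilon(1)$ vanishes when $n\to\infty$ and then $\epsilon\to0$.

### 1.2 Formula for the Gaussian Rates

For $\gamma>0$ let
$$f(x,y;\gamma)=\min_{h\in\mathbb R}\{\lambda|x+h|-yh+\gamma h^2/2\},$$
and let $h(x,y;\gamma)$ be the minimizer. Define
$$\Psi(s,q,b,\gamma,\chi)=\mathbb E\log\mathbb E_Ze^{sf(X_0,\sqrt bZ;\gamma)}+\frac\delta2\Big[\log\frac{1+\chi}{1+\chi-sq}+\frac{s\sigma^2}{1+\chi-sq}+s(\chi b-\gamma q)-s^2qb\Big],$$
$$I_G(t;\sigma)=\inf_{q\ge0}\ \sup_{s<0,\ b>0,\ \gamma\ge-sb}\ \inf_{\chi\ge0}\ \{st-\Psi(s,q,b,\gamma,\chi)\}.\tag3$$
This is non-increasing in $t$, and non-negative (let $s\to0$).

Lemma 4 constructs, for small $|s|$, a smooth curve $p_s=(q_s,b_s,\gamma_s,\chi_s)$ of critical points of $\Psi(s,\cdot)/s$. We set
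$$\Lambda(s)=\Psi(s,p_s),\qquad \Lambda^*(t)=st-\Lambda(s)\ \text{ at }\ t=\Lambda'(s),$$
and $\mathrm{OPT}^*=\Lambda'(0)$, $V=\Lambda''(0)$. With $h=h(X_0,\sqrt{b_0}Z;\gamma_0)$, the point $p_0$ solves
$$\delta q_0=\mathbb Eh^2,\qquad b_0=\gamma_0^2(\sigma^2+q_0),\qquad \gamma_0=\frac1{1+\chi_0}=1-\frac1\delta\mathbb P(X_0+h\ne0).$$
These are the state evolution equations of [BM12]. We have $\mathrm{OPT}^*=\delta b_0/2+\lambda\mathbb E|X_0+h|$, which is the constant of [Ngu17].

## 2 A Multiplicative Lindeberg Principle

Rare events require a comparison with multiplicative error. We obtain one by exchanging whole rows or columns. The polynomial approximation step is taken from [MS22].

Let $a_1,\dots,a_M\in\mathbb R^N$ be either the rows or the columns of $A$, and let $g_k$ be those of $G$. Fix $\vartheta>0$ and $\epsilon_n\to0$. Fix also numbers $c_k=c_k(n)\ge0$ whose empirical laws are uniformly integrable.

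**Lemma 3.** *Let $\pi$ be a finite measure carried by $\{v:\|v\|_\infty\le\epsilon_n\|v\|\}$. Let $\phi_k:\mathbb R\to[0,1]$ have intervals as superlevel sets, and put*
$$\mathcal Z(A)=\int\prod_k\phi_k(a_k^Tv)\,\pi(dv).$$
*Each hypothesis below is required for $\pi$-almost all $v$, and for both $a=a_k$ and $a=g_k$.*

*(i) If $\mathbb E[-\log\phi_k(a^Tv)]\le c_k$, then for all $z>0$,*
$$\mathbb P(\mathcal Z(A)\ge z)\le e^{o(n)}\big[\mathbb P(\mathcal Z(G)\ge ze^{-n})+e^{-\vartheta n}\big].$$
*The same holds with $A$ and $G$ exchanged.*

*(ii) If $\vartheta\le1$ and $\mathbb E\phi_k(a^Tv)\ge e^{-c_k}$, then $\mathbb E\mathcal Z(A)^\vartheta=e^{o(n)}\mathbb E\mathcal Z(G)^\vartheta$.*

*The errors are uniform in $\pi$, the $\phi_k$ and $z$.*

*Proof.* For a probability measure $\pi'\ll\pi$, let $Y(a)=\int\phi_k(a^Tv)\pi'(dv)$. We claim that for each fixed integer $l\geq1$, uniformly in $\pi'$ and $\phi_k$,
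$$\mathbb EY(a_k)^l-\mathbb EY(g_k)^l\to0.\tag4$$
Write $\phi_k$ as an integral of indicators of intervals. Then $\mathbb EY(a)^l$ is a mixture of probabilities that $(a^Tv_1,\dots,a^Tv_l)$ lies in a rectangle. Zero vectors play no role, so we may take $\|v_i\|=\sqrt m$. Along any subsequence on which the Gram matrix divided by $m$ converges, the Lindeberg theorem gives the same Gaussian limit for $a_k$ and $g_k$. This limit has standard normal marginals, so the convergence is uniform over rectangles. This proves (4).

Put $F(u)=\min(1,u/z)^\vartheta$ in case (i) and $F(u)=u^\vartheta$ in case (ii). Replace $a_k$ by $g_k$ for one $k$ at a time. Condition on the other vectors, and let $\mathcal Z_k$ be the integral without its $k$-th factor. Then
$$F(\mathcal Z)=F(\mathcal Z_k)\min(1,BY(a))^\vartheta$$
for some $\pi'$ and $B\ge1$ determined by the other vectors. In case (ii), $B=1$.

The conditional mean of the last factor lies in $[e^{-(1+\vartheta)c_k},1]$. This follows from Jensen's inequality in case (i), and from $Y^\vartheta\ge Y$ in case (ii).

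If $c_k$ is at most a fixed constant, the two conditional means differ by $o(1)$. In case (ii), this follows from (4) and polynomial approximation on $[0,1]$. In case (i), we have $\mathbb P(Y\le y_0)\le c_k/\log(1/y_0)$. Also, the functions $\min(1,By)^\vartheta$ are Lipschitz on $[y_0,1]$ uniformly in $B$. So the same approximation applies, followed by $y_0\to0$.

Multiplying over $k$ and using the uniform integrability of the $c_k$, we get $\mathbb EF(\mathcal Z(A))=e^{o(n)}\mathbb EF(\mathcal Z(G))$. This is (ii). Part (i) follows from $1\{u\ge z\}\le F(u)\le1\{u\ge ze^{-n}\}+e^{-\vartheta n}$. □

## 3 The Gaussian Case

### 3.1 The Variational Problem

The minimizer $h$ satisfies $y-\gamma h\in\lambda\partial|x+h|$. Consequently $\partial_yf=-h$, $\partial_\gamma f=h^2/2$ and $h':=\partial_yh=\gamma^{-1}1\{|y+\gamma x|>\lambda\}$. Also
$$|h|\le\frac{|y|+\lambda}\gamma,\qquad 0\le\lambda|x|-f\le\frac{(|y|+\lambda)^2}{2\gamma}.\tag5$$

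For $\gamma+sb\ge0$, let $P_x$ be the law with density proportional to $\exp(sf(x,y;\gamma)-y^2/(2b))$. Beyond $|y|=\gamma|x|+\lambda$, its log-density decreases at rate at least $\lambda/b$. This tail bound justifies the differentiations and laws of large numbers below, including at $\gamma+sb=0$.

Write $\langle\cdot\rangle$ for the mean over $x\sim X_0$ and $y\sim P_x$. Integration by parts gives
$$\langle yh\rangle=b\langle h'\rangle-sb\langle h^2\rangle.\tag6$$
Set $\kappa=1/(1+\chi)$, $\kappa'=1/(1+\chi-sq)$ and $\bar b=\kappa\kappa'q+\kappa'^2\sigma^2$. Then
$$\begin{aligned}\partial_\gamma\Psi&=\tfrac s2(\langle h^2\rangle-\delta q),&(\partial_b-s\partial_\gamma)\Psi&=\tfrac s2(\delta\chi-\langle h'\rangle),\\ \partial_\chi\Psi&=\tfrac{s\delta}2(b-\bar b),&\partial_q\Psi&=\tfrac{s\delta}2\big(\kappa-\gamma+s(\bar b-b)\big).\end{aligned}\tag7$$

Call $(s,q,b,\gamma,\chi)$ *admissible* if $q,b,\chi>0$, $sq<1+\chi$, $\gamma\ge\max(\kappa,-sb)$, and
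$$b=\bar b,\qquad\langle h'\rangle=\delta\chi,\qquad\langle h^2\rangle\le\delta q,\tag8$$
with equality in the last relation unless $\gamma+sb=0$. The *level* of such a point is
$$t_*=\delta b/2+\lambda\langle|x+h|\rangle.$$

**Lemma 4.** *The curve $p_s$ exists and is smooth in $(s,\sigma)$. The point $(s,p_s)$ is admissible, with $\gamma=\kappa$ and level $\Lambda'(s)$. We have $V>0$ and $\mathrm{OPT}^*\le\lambda\mathbb E|X_0|+\delta\sigma^2/2$. Moreover, the following hold locally uniformly in $\sigma$.*

*(i) Fix $\bar q$. For $s<0$ close to 0 and each $q\le\bar q$, there is $\gamma\ge-sb_s$ with*
$$\sup_{\chi\geq0}\Psi(s,q,b_s,\gamma,\chi)\le\Lambda(s).$$

*(ii) There is $\gamma_->0$ with the following property. Fix $\bar\beta$ and $\gamma_+$, and put $1+\chi=(1+\chi_s)\sqrt{b_s}/\beta$. For $s>0$ close to 0, $\beta\in[0,\bar\beta]$ and $\gamma\in[\gamma_-,\gamma_+]$,*
$$\Psi(s,q_s,\beta^2,\gamma,\chi)\le\Lambda(s)-s\delta q_s\gamma_-1\{\gamma=\gamma_-\}.$$
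*The value at $\beta=0$ is defined by continuity.*

*Proof.* The points $y=-\gamma x\pm\lambda$ cut the line into three intervals. On each of them, $f-\lambda|x|$ is a polynomial in $y$ of degree at most two. The variable $x$ enters these polynomials and endpoints only where $|x|\le(|y|+\lambda)/\gamma$. For small $s$, Gaussian decay therefore bounds all parameter derivatives of $\mathbb E_Ze^{s(f-\lambda|x|)}$ uniformly in $x$. So $F_s=\Psi/s$ is smooth through $s=0$, where
$$F_0=\mathbb Ef(X_0,\sqrt bZ;\gamma)+\frac\delta2\Big[\frac{q+\sigma^2}{1+\chi}+\chi b-\gamma q\Big].$$

*The point $p_0$.* Following [MM21], consider
$$\psi(\beta,\tau)=\mathbb Ef(X_0,\beta Z;\beta/\tau)+\frac{\delta\beta}2\Big(\tau+\frac{\sigma^2}\tau\Big)-\frac{\delta\beta^2}2 .$$
It is strongly concave in $\beta$, and $\partial_\tau^2\psi\ge\delta\beta\sigma^2/\tau^3$. So it has a saddle point $(\beta_0,\tau_0)$ on $[0,\infty)\times[\sigma,T]$. The saddle value is at most $\max_\beta\psi(\beta,\sigma)\le\lambda\mathbb E|X_0|+\delta\sigma^2/2$.

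For large $T$ the saddle is interior. Indeed, $\partial_\beta\psi(0,\tau)>0$, and $\partial_\tau\psi(\beta,\sigma)<0$ for $\beta>0$. Also $\psi(\beta,T)\to\infty$ as $T\to\infty$ for a small fixed $\beta$, because
$$f\ge-\lambda|X_0|-\tfrac{\tau\beta}2(|Z|-\lambda/\beta)_+^2.$$

Let $p_0=(\tau_0^2-\sigma^2,\ \beta_0^2,\ \beta_0/\tau_0,\ \tau_0/\beta_0-1)$. We have
$$F_0(\tau^2-\sigma^2,\beta^2,\beta/\tau,\chi)=\psi(\beta,\tau)+\frac{\delta(\tau-(1+\chi)\beta)^2}{2(1+\chi)},\tag9$$
and $\partial_\tau\psi=0$ is equivalent to $\partial_\gamma F_0=0$. Thus $p_0$ is critical for $F_0$. By (7) divided by $s$, we have $\chi_0>0$.

*Continuation.* For $\beta=\beta_0$, the function (9) of $(\tau,\chi)$ has a unique minimum at $p_0$, and this minimum is nondegenerate. On the other hand,
$$F_0(q_0,\beta^2,\gamma,\tau_0/\beta-1)=\mathbb Ef(X_0,\beta Z;\gamma)+\delta(\tau_0\beta-\beta^2/2-\gamma q_0/2)\tag{10}$$
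has a unique, nondegenerate maximum at $p_0$. This is because its first term is concave in $(\beta,\gamma)$, with $\partial^2_\gamma\mathbb Ef=-\mathbb E[h^2h']<0$.

The Hessian of $F_0$ is therefore positive definite on one plane and negative definite on another. So it is invertible, and the implicit function theorem gives $p_s$. Admissibility follows from (7). Substituting (6) and (8) in $\Lambda'=\partial_s\Psi$ gives $\Lambda'(s)=t_*$.

A unique nondegenerate extremum on a compact set persists under perturbations that are uniformly small, and small in $C^2$ near the extremum. It remains the only critical point nearby. For (i), apply this to the surface
$$b=b_s,\qquad\gamma=\gamma_s\sqrt{(q_s+\sigma^2)/(q+\sigma^2)},$$
which passes through $p_s$. Large $\chi$ causes no difficulty, since $F_s\ge\delta\chi b_s/2-C$ for $s<0$. For (ii), apply it to the stated surface. By concavity, (10) stays a fixed amount below its maximum when $\gamma\le\gamma_0/2$. This gives the extra term once $\gamma_-$ is small.

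*Positivity of $V$.* Let $k(Z)=f(X_0,\sqrt{b_0}Z;\gamma_0)$. Then
$$V=2\,\partial_sF_s(p_0)\big|_{s=0}=\mathbb E\,\mathrm{Var}_Z\,k-\delta\gamma_0^2q_0^2/2.$$
The Hermite expansion and the Cauchy–Schwarz inequality give
$$\mathbb E\,\mathrm{Var}_Zk\ge\frac{(\mathbb Ek'^2)^2}{\mathbb Ek'^2+\mathbb Ek''^2}.$$
Here $\mathbb Ek'^2=\delta b_0q_0$ and $\mathbb Ek''^2=\delta(1-\gamma_0)b_0^2/\gamma_0^2$. Both are less than $\delta b_0^2/\gamma_0^2$, so $V>0$. □

Away from $\mathrm{OPT}^*$ we do not need the critical points to be unique. It is enough that one optimizer of (3) is admissible.

**Lemma 5.** *The function $I_G(\cdot\,;\sigma)$ is finite on $(0,\infty)$ and continuous on $(0,\mathrm{OPT}^*)$. For each $t\in(0,\mathrm{OPT}^*)$ there is an admissible point of level $t$ with $st-\Psi=I_G(t;\sigma)$.*

*Proof.* Put $\theta=-s$, $c=\theta\sqrt b$, $\nu=\theta\gamma-c^2\ge0$ and $\alpha=(1+\chi)/\theta$. Then $\Psi-st=U+R$, where
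$$\begin{aligned}U&=\theta t+\frac{\delta q\nu}2+\mathbb E\log\int\max_h\varphi(z-ch)\,e^{-\theta\lambda|X_0+h|-\nu h^2/2}\,dz,\\R&=\frac\delta2\Big[\log\frac\alpha{\alpha+q}-\frac{\sigma^2}{\alpha+q}-c^2\Big(\alpha-\frac1\theta\Big)\Big].\end{aligned}\tag{11}$$
The function $R$ is strictly concave in $\alpha$. Let $\bar R$ be its maximum over $\alpha\ge1/\theta$, and let $\Phi(q)=\inf_{\theta,c,\nu}(U+\bar R)$. Thus $-I_G=\sup_q\Phi(q)$.

When $\theta=c^2$, we have $\bar R\le-\frac\delta2\log(qc^2)$. The choice $\theta=c=1$, $\nu=0$ gives
$$\Phi(q)\le C-\tfrac\delta2\log q.\tag{12}$$

Call $q$ *feasible* if some $h_0=h_0(X_0)$ has $\mathbb Eh_0^2<\delta q$ and $\lambda\mathbb E|X_0+h_0|<t$. For feasible $q$, restrict the maximum in $U$ to a short interval around $h_0$. This gives
$$U\ge\log(1+\eta c)+\eta(\theta+\nu)$$
for some $\eta>0$, locally uniformly in $(q,t)$. Taking $\alpha=1/\theta$ and $\alpha=1/\theta+1/c$ gives, respectively,
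$$\bar R\ge-\tfrac\delta2\big[\log(1+\theta q)+\sigma^2\min(\theta,1/q)\big],\qquad\bar R\ge-\tfrac\delta2(q+\sigma^2+1)c.$$
Hence $\Phi(q)$ is finite. Large $q$ are feasible, so $I_G$ is finite.

Now let $t<\mathrm{OPT}^*$. Lemma 4(i) shows that $\Phi<0$ everywhere. For feasible $q$, the three lower bounds then confine the minimization to a compact subset of $\{\theta>0,c>0,\nu\ge0\}$, locally uniformly in $(q,t)$. So the infimum is attained, and it is continuous in $(q,t)$.

If $q$ is not feasible, then $\Phi(q)=-\infty$. There are two cases.

- If $q=0$, take $c=\theta\sigma$ and $\nu\to\infty$. Then $U+\bar R\to\theta(t-\lambda\mathbb E|X_0|-\delta\sigma^2/2)$. Let $\theta\to\infty$.
- If $q>0$, then $\delta q<\mathbb EX_0^2$. Choose $\mu>0$ so that $h_0=h(X_0,0;\mu)$ has $\mathbb Eh_0^2=\delta q$. Infeasibility gives $\lambda\mathbb E|X_0+h_0|\ge t$. With $\theta=c^2$ and $\nu=\mu\theta$, strong convexity around $h_0$ gives $U\le\frac12\log(1+1/\mu)$. Let $c\to\infty$.

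As an infimum of continuous functions, $\Phi$ is upper semicontinuous in $(q,t)$. With (12), this shows that $\Phi$ attains its maximum at a feasible $q$, and that the maximum is continuous in $t$.

Take $q_j\uparrow q$ and minimizers at $q_j$. Along a subsequence they converge to a minimizer at $q$. Since $\Phi(q_j)\le\Phi(q)$, we have $\partial_q(U+\bar R)\ge0$ at this minimizer. We now apply (7) and the envelope theorem.

Stationarity in $c$ gives $\delta\chi=\langle h'\rangle>0$. So $\alpha$ is interior, which gives $b=\bar b$. Optimality in $\nu\ge0$ gives the last relation in (8), with equality if $\nu>0$. Stationarity in $\theta$ gives $t=t_*$. Finally, the sign of the $q$-derivative gives $\gamma\ge\kappa$. □

### 3.2 Upper Bounds

We use Gordon's inequality [Gor85] in the following form. Let $X_{v,p}$ and $Y_{v,p}$ be centered Gaussian processes, with $v$ in a finite set, continuous in $p$ on a compact set. Suppose that $\mathbb EX_{v,p}X_{v',p'}\ge\mathbb EY_{v,p}Y_{v',p'}$, with equality when $v=v'$. Then, for any continuous deterministic $d$, the variable $\max_v\min_p(X+d)$ is stochastically smaller than $\max_v\min_p(Y+d)$. Its use inside exponential moments goes back to [Sto13].

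**Lemma 6.** *Let $G'$ be an $M\times N$ matrix with i.i.d. $\mathsf N(0,1/m)$ entries. Let $D$ be a function on a finite set $S\subset\{\|v\|^2=\rho m\}$, and let $L:\mathbb R^M\to[0,\infty)$ be convex with finite conjugate. For $\theta,\rho'>0$ and standard Gaussian vectors $\omega,\zeta$,*
$$\mathbb Ee^{\theta\max_S\{D(v)-L(G'v)\}}\le e^{\theta\rho'/2-\theta^2\rho\rho'm/2}\ \mathbb Ee^{\theta\max_S\{D(v)+\sqrt{\rho'}\omega^Tv\}}\sum_{\mu\in\{1/m,2/m,\dots\}}e^{-\theta\mu\rho'm/2}\,\mathbb Ee^{-\theta L^\mu(\sqrt\rho\zeta)}.$$

*Proof.* We have $-L(G'v)\le\min_{\|p\|^2\le\rho'm}\{L^*(p)-p^TG'v\}$. Apply Gordon's inequality to
$$X_{v,p}=-p^TG'v+\sqrt{\rho\rho'm}\,Z,\qquad Y_{v,p}=\sqrt{\rho'}\,\omega^Tv-\sqrt\rho\,\zeta^Tp,$$
with $\omega,\zeta$ independent. The covariances differ by $(v^Tv'-\rho m)(p^Tp'-\rho'm)/m$, which is non-negative and vanishes when $v=v'$. By Lagrange duality,
$$\min_{\|p\|^2\le\rho'm}\{L^*(p)-p^Ty\}=\sup_{\mu>0}\{-L^\mu(y)-\mu\rho'm/2\}.$$
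Rounding $\mu$ up to a multiple of $1/m$ loses at most $\rho'/2$. Take exponential moments and divide by the factor contributed by $Z$. □

**Corollary 7.** *Fix $t,r>0$. Let $\mathcal V\subset\mathbb R^n$ be a finite set whose elements have polynomially many distinct norms. Let $G'$ consist of $m'\ge(1-\epsilon)m$ rows of $G$, and let $\|w'\|\ge r\sqrt m$. Then, uniformly in $w'$,*
$$\mathbb P\Big(\min_{v\in\mathcal V}\big\{\tfrac12\|G'v-w'\|^2+\lambda\|x_0+v\|_1\big\}\le tn\Big)\le e^{-n(I_G(t;r)-o_\epsilon(1))}.$$

*Proof.* Treat each sphere $\|v\|^2=qm$ separately. Apply Markov's inequality and Lemma 6, with $\theta=-s$, $\rho'=b$, $\mu=\chi$ and $D(v)=-\lambda\|x_0+v\|_1$. On the sphere,
$$D(v)+\sqrt b\,\omega^Tv\le\gamma qm/2-\sum_jf(x_{0j},\sqrt b\,\omega_j;\gamma).$$
Also
$$\mathbb Ee^{sL^\chi(\sqrt q\zeta)}=\Big(\frac{1+\chi}{1+\chi-sq}\Big)^{m'/2}\exp\frac{s\|w'\|^2}{2(1+\chi-sq)}.$$
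The sum over $\chi$ has a geometric tail. For fixed $(s,b,\gamma)$, the probability is therefore at most $\exp(n[\sup_\chi\Psi-st+o_\epsilon(1)])$, with $r$ in place of $\sigma$. This holds locally uniformly in $q$.

Cover $[0,\bar q]$ by finitely many intervals, on each of which one choice of $(s,b,\gamma)$ gives the exponent $-I_G(t;r)$ up to an arbitrarily small error. For $q>\bar q$, the choice $-s=b=\gamma=1$ gives the bound $e^{Cn}q^{-m'/2}$. This is negligible when $\bar q$ is large. □

### 3.3 Lower Bounds

The matching bound is a Kac–Rice computation; see [FT22] for this method in constrained least squares. When $\gamma>\kappa$, we count minimizers of the LASSO with an added ridge term. This suffices for the lower tail, where any point of small cost will do.

**Proposition 8.** *Take an admissible point of level $t_*$. With probability at least $e^{n(\Psi-st_*)-o(n)}$, there are $h\in\mathbb R^n$ and $u\in\mathbb R^m$ such that*
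$$\|h\|^2=qm+o(n),\qquad\|u\|^2=bm+o(n),\qquad\|h\|_\infty+\|u\|_\infty=o(\sqrt n),$$
*and $\mathcal C(x_0+h,G)=t_*n+o(n)$. If $\gamma=\kappa$, then in addition*
$$\|G^Tu\|_\infty\le\lambda+1/n,\qquad u^T(Gx_0+w)-\|u\|^2/2=t_*n+o(n).$$
*All error bounds are deterministic.*

*Proof.* **Step 1: change of variables.** For $y\in\mathbb R^n$, put $h_j=h(x_{0j},y_j;\gamma)$ and $z=y-\kappa h$. Let $S=\{j:x_{0j}+h_j\ne0\}$ and $k=|S|$. The map
$$\Gamma(y,u)=(z-G^Tu,\ u+Gh-w)$$
is piecewise affine. Its Jacobian determinant is $\gamma^{-k}\det((\gamma-\kappa)\mathrm{Id}+G_S^TG_S)$, where $G_S$ consists of the columns in $S$.

Let $\omega=(\omega_1,\omega_2)\sim\mathsf N(0,n^{-4}\mathrm{Id})$ be independent of $G$. The equation $\Gamma=\omega$ is the optimality condition of the convex function
$$\tfrac12\|Gh-w-\omega_2\|^2+\lambda\|x_0+h\|_1+\tfrac{\gamma-\kappa}2\|h\|^2-\omega_1^Th.$$
Its solution set is therefore convex. It is also almost surely finite, because the singular pieces of $\Gamma$ have null image. So there is at most one solution. For a Borel set $\mathcal B$, the area formula gives
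$$\mathbb P(\omega\in\Gamma(\mathcal B))=\int_{\mathcal B}p(y,u)\,\mathbb E\big[\gamma^{-k}\det((\gamma-\kappa)\mathrm{Id}+G_S^TG_S)\,\big|\,\Gamma(y,u)=\omega\big]\,dy\,du.\tag{13}$$
Here $p(y,u)$ is the density of $(G^Tu+\omega_1,Gh-\omega_2)$ at $(z,w-u)$.

**Step 2: the set $\mathcal B$.** There is a set of $y$, of $\bigotimes_jP_{x_{0j}}$-measure $e^{-o(n)}$, on which $\|y\|^2=O(n)$, $\|h\|_\infty=o(\sqrt n)$ and, up to $o(n)$,
$$\|h\|^2=qm,\quad k=\gamma\chi m,\quad y^Th=b(\chi-sq)m,\quad\lambda\|x_0+h\|_1=t_*n-bm/2.\tag{14}$$
If $\langle h^2\rangle=\delta q$, this follows from the law of large numbers, (6) and (8).

Otherwise $\gamma=-sb$. Choose $\lfloor\sqrt n\rfloor$ indices with bounded $x_{0j}$, and require $y_j\in[Y,Y+1]$ at each of them. Here $Y\asymp n^{1/4}$ is chosen to supply the missing part of $\|h\|^2$. The quadratic terms in the density of $P_x$ cancel, so this costs a factor $e^{-O(n^{3/4})}$. These indices add $\gamma\sum h_j^2=-sb\sum h_j^2$ to $y^Th$, up to $o(n)$. They add $o(n)$ to $k$ and to $\|x_0+h\|_1$. So (14) holds again.

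For each such $y$, take all $u=aw+u_\perp$ with $u_\perp\perp w$ and
$$|a-\kappa'|\le1/n,\qquad\|u_\perp\|_\infty\le\log n,\qquad|u^T(w-u)-z^Th|\le n^{-2}.$$
The relation $b=\bar b$ can be written as
$$\kappa'\sigma^2=b+b(\chi-sq)-\kappa q.\tag{15}$$
By (14) and (15), the third constraint places $u_\perp$ in a shell of polynomially small width, with $\|u_\perp\|^2=\kappa\kappa'qm+o(n)$. The second constraint retains at least half of this shell. Hence these $u$ have volume $(2\pi e\kappa\kappa'q)^{m/2}e^{o(n)}$, and $\|u\|^2=bm+o(n)$.

**Step 3: the density.** Let $y_\perp$ be the component of $y$ orthogonal to $h$; it is also that of $z$. The matrix
$$G_0=\frac{uy_\perp^T}{\|u\|^2}+\frac{(w-u)h^T}{\|h\|^2}$$
satisfies $G_0h=w-u$ and $\|G_0^Tu-z\|\le n^{-2}$. The quadratic form in the Gaussian density $p$ is the minimum of $m\|G\|_F^2+n^4\|\omega\|^2$ subject to $\Gamma=\omega$. It is thus at most $m\|G_0\|_F^2+1$. Bounding the determinant of the covariance by the product of its diagonal entries, we get
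$$p(y,u)\ge(2\pi b)^{-n/2}(2\pi q)^{-m/2}\exp\Big(-\frac{\|y\|^2}{2b}+\frac{(y^Th)^2}{2bqm}-\frac{\|w-u\|^2}{2q}-o(n)\Big).$$
By (14) and (15), the two middle terms of the exponent add up to $\frac m2(1-s\kappa q-2\kappa)+o(n)$.

**Step 4: the determinant.** Put
$$B_1=(\mathrm{Id}+n^4uu^T/m)^{-1/2},\qquad B_2=(\mathrm{Id}+n^4hh^T/m)^{-1/2}.$$
Given $\Gamma=\omega$, the matrix $G$ is Gaussian with precision
$$m\,\mathrm{Id}+n^4(uu^T\otimes\mathrm{Id}+\mathrm{Id}\otimes hh^T)\preceq m\,B_1^{-2}\otimes B_2^{-2}.$$
So it has the law of $E+B_1G'B_2$, where $G'$ is an unconditioned copy of $G$ and $E$ is independent of $G'$.

Each minor of this matrix is a multilinear polynomial in the entries of $G'$. Its top-degree part is the same minor of $B_1G'B_2$, and this part is orthogonal to the rest. By the Cauchy–Binet formula, any set $T$ of $l\le m$ columns therefore satisfies
$$\mathbb E[\det G_T^TG_T\mid\Gamma=\omega]\ge\det(B_1)^2\det(B_2)^2\frac{m!}{(m-l)!\,m^l}\ge n^{-C}\frac{m!}{(m-l)!\,m^l}.$$

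Expand the determinant in (13) as $\sum_{T\subset S}(\gamma-\kappa)^{k-|T|}\det G_T^TG_T$. Keep only the terms with $|T|=l$, where $l$ is a mode of the binomial law with parameters $k$ and $\kappa/\gamma$. Then $l=(1-\kappa)m+o(n)$. The conditional mean in (13) is at least
$$\frac{n^{-C}}{k+1}\,\kappa^{-l}\frac{m!}{(m-l)!\,m^l}=\kappa^{-m}e^{-(1-\kappa)m-o(n)}.$$

**Step 5: conclusion.** Insert these estimates into (13), and write the integral over $y$ in terms of $\bigotimes_jP_{x_{0j}}$. The logarithm of (13) is at least
$$n\,\mathbb E\log\mathbb E_Ze^{sf(X_0,\sqrt bZ;\gamma)}-s\Big[t_*n-\frac{bm}2-b(\chi-sq)m+\frac{\gamma qm}2\Big]+\frac m2\Big[\log\frac{\kappa'}\kappa-s\kappa q\Big]-o(n).$$
The first bracket is the value of $\sum_jf(x_{0j},y_j;\gamma)$ given by (14). By (15), the whole expression equals $n(\Psi-st_*)-o(n)$.

Finally, $\mathbb P(\|\omega\|>1/n)\le e^{-n^2/C}$. Outside this event, the assertions follow from $\Gamma=\omega$ and (14). For $\gamma=\kappa$ we also use $z\in\lambda\partial\|x_0+h\|_1$. □

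**Corollary 9.** *We have $I_G(\cdot\,;\sigma)=\Lambda^*$ on a left neighborhood of $\mathrm{OPT}^*$, whose length is locally uniform in $\sigma$.*

*Proof.* Lemma 4(i) and (12) give $I_G\ge\Lambda^*$ there. Conversely, apply Proposition 8 to $(s,p_s)$, with $t=\Lambda'(s)$, and round $h$ to $n^{-1}\mathbb Z^n$. The rounding changes the cost by $o(n)$ if $\|G\|_F^2\le2n$, an event that fails with probability at most $e^{-n^2/C}$. Corollary 7 then gives $I_G(t';\sigma)\le\Lambda^*(t)$ whenever $t<t'$. Let $t\uparrow t'$. □

## 4 Proof of Theorem 1

We begin with two lemmas on $J$.

**Lemma 10.** *Let $\xi$ have i.i.d. coordinates of law $Q\in\mathcal Q$.*

*(i) Suppose that the empirical law of $w'\in\mathbb R^{m'}$ is within $\mathcal W_2$-distance $d$ of $P_W$. Then*
$$\mathbb P\big(\|w'-\xi\|\le(r-d)\sqrt{m'}\big)\le e^{-m'J(r)}.$$

*(ii) Suppose that $\mathbb E\Xi^2<\infty$ and $\mathrm{KL}(P_{W,\Xi}\|P_W\otimes Q)=R<\infty$. With probability at least $e^{-mR-o(n)}$, the empirical law of $w-\xi$ is within $\mathcal W_2$-distance $o(1)$ of the law of $W-\Xi$.*

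*Proof.* (i) Let $Q_i$ be the law of $\xi_i$ conditioned on the event. Relative entropy with respect to a product measure is superadditive, so minus the log-probability is at least $\sum_i\mathrm{KL}(Q_i\|Q)$. Couple $W$ optimally with $w'_i$, for a uniform index $i$, and draw $\Xi$ from $Q_i$ given $(W,i)$. Then $\mathbb E(W-\Xi)^2\le r^2$. Convexity of relative entropy gives $m'J(r)\le\sum_i\mathrm{KL}(Q_i\|Q)$.

(ii) Use the same optimal coupling for $w$. Draw independent pairs $(W_i,\Xi_i)$, with $W_i$ from the law of $W$ given $i$, and $\Xi_i$ from the law of $\Xi$ given $W=W_i$. By convexity, the law of $(\Xi_i)$ has relative entropy at most $mR$ with respect to $Q^{\otimes m}$.

The average law of the pairs is $P_{W,\Xi}$, and $\sum_i\mathbb E(W_i-w_i)^2=o(n)$. By the weak law of large numbers, $(\Xi_i)$ belongs to the required event with probability $p_n\to1$. The entropy inequality gives probability at least $\exp(-(mR+\log2)/p_n)$ under $Q^{\otimes m}$. □

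**Lemma 11.** *For all small $\theta>0$ and all $r\in(0,\sigma]$,*
$$J(r)\ge\tfrac\theta2(\sigma^2-r^2)-\Omega(\theta),\qquad\Omega(\theta)=\tfrac\theta2\,\mathbb E\big[W^2\,1\{\theta W^2>1\}\big].$$
*In particular, $J(r)>0$ for $r<\sigma$. If $W$ is sub-Gaussian, the bound holds with $\Omega=0$. If in addition $\mathbb EW=0$, the range of $\theta$ does not depend on the entry law.*

*Proof.* Let $\xi\sim Q\in\mathcal Q$, and put $x=\sqrt\theta\xi$ and $v=\sqrt\theta W$. By the variational formula for relative entropy, it suffices to show that
$$\mathbb E_W\log\mathbb E_xe^{vx-x^2/2}\le\Omega(\theta).$$
Let $B=\mathbb E(1-e^{-x^2/2})$ and $B'=\mathbb Exe^{-x^2/2}$. We use the elementary inequalities
$$e^{vx}\le1+vx+\tfrac12v^2x^2e^{v^2+x^2/4},\qquad x^2e^{-x^2/4}\le2(1-e^{-x^2/2}).$$
They give
$$\log\mathbb E_xe^{vx-x^2/2}\le vB'+(v^2e^{v^2}-1)B.\tag{16}$$

Since $\mathbb Ex=0$, we have $|B'|\le\min(1,\mathbb Ex^2)$. Uniform integrability keeps $\mathbb E|\sqrt mA_{11}|$ away from zero. Symmetrization and Khintchine's inequality therefore give $\mathbb E|x|\ge(\mathbb Ex^2)^{1/2}/C$, uniformly over $\mathcal Q$. By the Paley–Zygmund inequality, $B\ge\min(1,\mathbb Ex^2)/C$. Hence $|B'|\le CB$.

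For sub-Gaussian $W$, the mean of (16) is at most
$$B\big(C\sqrt\theta\,|\mathbb EW|+\theta\,\mathbb EW^2e^{\theta W^2}-1\big),$$
which is non-positive for small $\theta$. In general, use (16) on $\{|v|\le1\}$, where its contribution is again non-positive for small $\theta$. On $\{|v|>1\}$ use $vx-x^2/2\le v^2/2$. Finally, $\Omega(\theta)=o(\theta)$ gives the positivity of $J$. □

To treat the two tails together, write
$$H(v)=D(v)-\sum_{k\le M}\ell_k(a_k^Tv),\qquad v\in\mathbb R^N,$$
in one of two ways.

- **Primal.** The $a_k$ are the rows of $A$, $D(v)=-\lambda\|x_0+v\|_1$ and $\ell_k(y)=(y-w_k)^2/2$. Then $\max H=-n\,\mathrm{OPT}(A)$.
- **Dual.** The $a_k$ are the columns of $A$ and $D(v)=\lambda\|x_0\|_1+w^Tv-\|v\|^2/2$. The loss is $\ell_k(y)=\lambda|x_{0k}|-x_{0k}y$ for $|y|\le\lambda$, and $+\infty$ otherwise. By LASSO duality, $\max H=n\,\mathrm{OPT}(A)$. Here $\ell_k^\gamma(y)=\lambda|x_{0k}|-f(x_{0k},y;\gamma)$.

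In both cases $\ell_k$ is convex and non-negative, and $D\le Cn$. Comparison with $x=x_0$ shows that $\mathrm{OPT}(A)\le C$. Hence a maximizer satisfies $\|v\|_1\le Cn$ in the primal case. In the dual case it is the residual, and $\|v\|^2\le Cn$.

Let $\mathcal V$ be the set of points of $\epsilon^2\mathbb Z^N$ that obey the corresponding bound, with a larger constant. Then $|\mathcal V|\le e^{C_\epsilon n}$, and the elements of $\mathcal V$ have polynomially many distinct norms.

The next lemma reduces the non-Gaussian part of $A$ to one i.i.d. vector. Its first step uses random rounding, as in [Liv21].

**Lemma 12.** *Fix $x\in\mathbb R$. For small $\epsilon$ and large $n$,*
$$\mathbb P(\max H\ge xn)\le e^{-n/\epsilon}+e^{o_\epsilon(1)n}\sup_{Q,K}\mathbb P\Big(\max_{v\in\mathcal V}\Big\{D(v)-\sum_{k\notin K}\ell_k^\epsilon(g_k^Tv+\xi_k)\Big\}\ge(x-C\epsilon)n+\Delta_Q\Big).$$
*The supremum is over $Q\in\mathcal Q$ and sets $K$ with $|K|\le C\epsilon n$. The $\xi_k$ are i.i.d. with law $Q$ and independent of $G$. In the primal case $\Delta_Q=0$, and in the dual case $\Delta_Q=m\,\mathrm{Var}(Q)/2$.*

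*Proof.* Replace $\ell_k$ by $\tilde\ell_k=\min(\ell_k^\epsilon,1/\epsilon)$. This can only increase $H$. The new loss has intervals as sublevel sets. It is $\sqrt2/\epsilon$-Lipschitz, because $|(\ell_k^\epsilon)'|^2\le2\ell_k^\epsilon/\epsilon$.

By the weak law of large numbers, $\mathbb P(\|a_k\|^2>2N/m)\to0$. By independence, at most $\epsilon^2n$ indices have such a large norm, except with superexponentially small probability.

Round a maximizer of $H$ to the lattice at random, independently and without bias in each coordinate. The error $d$ satisfies $\mathbb E_d|a_k^Td|\le\epsilon^2\|a_k\|$. Thus each ordinary index changes the loss by at most $C\epsilon$ on average, and each exceptional index by at most $1/\epsilon$. Also, $D$ changes by at most $C\epsilon^2n$. So on the event $\max H\ge xn$, some $v\in\mathcal V$ has modified objective at least $(x-C\epsilon)n$.

Split $v=v'+v''$, where $v''$ keeps the coordinates of modulus greater than $n^{1/4}$. If the remainder has norm less than $n^{1/3}$, put it in $v''$ as well. Then $\|v'\|_\infty\le n^{-1/12}\|v'\|$, and $v''$ has at most $C_\epsilon n^{3/4}$ nonzero coordinates. There are $e^{o(n)}$ possible values of $v''$, and we take a union bound over them.

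For fixed $v''$, the variables $\xi_k=a_k^Tv''$ are i.i.d., with a law $Q\in\mathcal Q$ of variance $\|v''\|^2/m$. They are independent of the entries of $A$ that multiply $v'$. Uniform integrability of the $|x_{0j}|$ and the $w_i^2$ gives $D(v)\le D(v')-\Delta_Q+o(n)$.

Condition on $\xi$, and apply Lemma 3(i) with
$$\pi=\sum_{v'}e^{TD(v')}\delta_{v'},\qquad\phi_k=e^{-T\tilde\ell_k(\cdot+\xi_k)},\qquad c_k=T/\epsilon,\qquad\vartheta=2/\epsilon.$$
The sum is over the $v'$ that occur with the given $v''$. For a large $T=T(\epsilon)$, the quantity $T^{-1}\log\mathcal Z$ is within $\epsilon n$ of the maximum over $v'$. So we may replace $a_k^Tv'$ by $g_k^Tv'$, and then enlarge the range of $v'$ to $\mathcal V$.

Finally, at most $C\epsilon n$ losses can equal $1/\epsilon$ at a point where the objective exceeds $(x-C\epsilon)n$. A union bound over the set $K$ of these indices costs a factor $e^{o_\epsilon(1)n}$. □

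In the other direction, the events of Proposition 8 transfer to every entry law.

**Lemma 13.** *For an admissible point of level $t_*$ and any $t>t_*$,*
$$\mathbb P(\mathrm{OPT}(A)\le t)\ge e^{n(\Psi-st_*)-o(n)}.$$
*If $s>0$ and $\gamma=\kappa$, then also $\mathbb Ee^{sn\mathrm{OPT}(A)}\ge e^{n\Psi-o(n)}$.*

*Proof.* Let $\mathcal Z=\int_{\mathcal D}e^{TH(v)}dv$, where
$$\mathcal D=\{v:\ \sqrt n/C\le\|v\|\le C\sqrt n,\ \|v\|_\infty\le\epsilon_n\sqrt n\}$$
and $\epsilon_n\to0$ slowly. This set has volume at most $e^{Cn}$, so $\log\mathcal Z(A)\le T\max H+Cn$.

Work on the event of Proposition 8, intersected with $\{\|G\|_F^2\le2n\}$. We claim that for small $\epsilon$,
$$\log\mathcal Z(G)\ge Tn(\mp t_*-C\epsilon)-C_\epsilon n,\tag{17}$$
with the minus sign in the primal case and the plus sign in the dual case.

In the primal case, restrict the integral to $h+[-\epsilon,\epsilon]^n$. The mean of $H$ over this cube is at least $H(h)-\lambda\epsilon n-\epsilon^2\|G\|_F^2$. Jensen's inequality gives (17).

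In the dual case, restrict the integral to $(1-2\epsilon)u+\epsilon\mathcal K$, where
$$\mathcal K=\{d:\ \|d\|_\infty\le1,\ \|G^Td\|_\infty\le\lambda\}.$$
All these points satisfy $\|G^Tv\|_\infty\le\lambda$ and $H(v)\ge(t_*-C\epsilon)n$. By Šidák's inequality [Sid67], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So
$$\mathrm{vol}\,\mathcal K\ge e^{-Cn}\prod_k(1+\|g_k\|)^{-1}\ge e^{-C'n},$$
and (17) follows.

Now apply Lemma 3 with $\pi(dv)=1_{\mathcal D}\,e^{TD(v)}dv$ and $\phi_k=e^{-T\ell_k}$. In the primal case use part (i), with $c_k=CT(1+w_k^2)$ and $\vartheta$ large. In the dual case use part (ii), with $\vartheta=s/T$ and $c_k=2T\lambda|x_{0k}|+C$. The latter choice is valid because the central limit theorem bounds $\mathbb P(|a_k^Tv|\le\lambda)$ below, uniformly on $\mathcal D$. Taking $\epsilon$ small and then $T$ large proves both statements. □

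*Proof of Theorem 1(b).* We first bound the probability from above, using Lemma 12 in primal form. Since $\ell_k^\epsilon=\ell_k/(1+\epsilon)$, we may restore $\ell_k$ at the price of $C\epsilon$ in the level. The result is a Gaussian problem on the rows outside $K$, with noise $w'=(w_k-\xi_k)_{k\notin K}$.

Fix $\eta>0$, and let $r$ be the smaller of $\sigma$ and $\eta(\lfloor\|w'\|/(\eta\sqrt m)\rfloor+2)$. This variable takes finitely many values. The empirical law of $(w_k)_{k\notin K}$ is within $o_\epsilon(1)$ of $P_W$ in $\mathcal W_2$. So for small $\epsilon$, Lemma 10(i) shows that each value $r$ has probability at most $e^{-(m-|K|)J(r)}$. For $r=\sigma$ this is trivial.

Given $\xi$, move $w'$ by at most $2\eta\sqrt m$ so that $\|w'\|\ge r\sqrt m$. This raises the level by at most $C\eta$. Corollary 7 then bounds the conditional probability by $e^{-n(I_G(t+C\eta;r)-o_\epsilon(1))}$. Sum over $r$, and let $n\to\infty$, $\epsilon\to0$ and $\eta\to0$ in this order. Every limit point in (b) is therefore at least $I(t+)$.

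For the opposite bound, let $0<t'<t$. Lemmas 5 and 13 give
$$\mathbb P(\mathrm{OPT}(A)\le t)\ge e^{-nI_G(t';\sigma)-o(n)}.\tag{18}$$
This also holds when $t'\ge\mathrm{OPT}^*$: apply Lemma 13 to $(0,p_0)$ and use $I_G\ge0$. By the continuity of $I_G$, every limit point in (b) is at most $I_G(t;\sigma)$.

Suppose now that the entry law is fixed. Take $r$, $Q$ and $\Xi$ as in (1), with finite relative entropy $R$. Mixing the coupling with $P_W\otimes Q$ does not increase $R$, so we may assume that $\mathbb E(W-\Xi)^2=r^2$.

Write $Q$ as the law of $\sum_{j\le k}d_j\sqrt mA_{1j}$, and fix $x_j=x_{0j}+d_j\sqrt m$ for $j\le k$. These coordinates contribute $O(\sqrt n)$ to the penalty. They leave a LASSO in the other $n-k$ variables, with noise $w-\xi$. Here $\xi$ has i.i.d. coordinates of law $Q$ and is independent of the remaining columns.

Apply Lemma 10(ii), and then apply (18) conditionally, at noise level $r$. The bound (18) holds along every sequence of noise vectors from the event of that lemma, and hence uniformly on it. We obtain
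$$\mathbb P(\mathrm{OPT}(A)\le t)\ge e^{-n(I_G(t';r)+\delta R)-o(n)}.$$
So every limit point is at most $I(t-)$, which completes (b). □

*Proof of Theorem 1(c).* We show that for small $s>0$,
$$\tfrac1n\log\mathbb Ee^{sn\mathrm{OPT}(A)}\to\Lambda(s).\tag{19}$$
Lemma 13 gives the lower bound. As $\mathrm{OPT}(A)$ is bounded, the upper bound will follow once we show that $\mathbb P(\mathrm{OPT}(A)\ge x)\le e^{n(\Lambda(s)-sx)+o(n)}$ for every fixed $x$.

Use Lemma 12 in dual form, and split $\mathcal V$ into spheres $\|v\|=\beta\sqrt m$, where $\beta\le\bar\beta$. Apply Markov's inequality, and then Lemma 6 conditionally on $\xi$, with $\theta=s$ and $\rho'=q_s$. With $\chi$ as in Lemma 4(ii), on each sphere we have
$$D(v)+\sqrt{q_s}\,\omega^Tv\le\lambda\|x_0\|_1+\frac{\|w+\sqrt{q_s}\omega\|^2}{2(1+\chi)}+\frac{\chi\beta^2m}2.\tag{20}$$

The term $\mu$ in Lemma 6 involves $\ell_k^\gamma$ with $\gamma=\mu+\epsilon$. Choose $\gamma_+$ large, independently of $s$. The terms with $\gamma>\gamma_+$ then contribute at most $e^{Csn-s\gamma_+q_sm/2}\le e^{n\Lambda(s)}$ to the exponential moment. In the terms with $\gamma<\gamma_-$, raise $\gamma$ to $\gamma_-$. This costs a factor $e^{s\gamma_-q_sm/2}$, which the extra term in Lemma 4(ii) absorbs.

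It remains to average over $\xi$ for $\gamma\in[\gamma_-,\gamma_+]$. Convexity and non-negativity give
$$\ell_k^\gamma(y+\xi_k)\ge\max\big(0,\ \ell_k^\gamma(y)+h\xi_k\big),\qquad h=h(x_{0k},y;\gamma).$$
For $a\le0$ and any real $d$, we have $e^{\min(a+d,0)}\le e^a(1+d)+d^2/2$. Since $\mathbb E\xi_k=0$, these two facts and (5) yield
$$\mathbb Ee^{-s\ell_k^\gamma(\beta Z+\xi_k)}\le\big(1+Cs^2\,\mathrm{Var}(Q)\big)\,\mathbb Ee^{-s\ell_k^\gamma(\beta Z)}.$$
The constant $C$ does not depend on the entry law. Thus $\xi$ contributes at most a factor $e^{Cs^2n\mathrm{Var}(Q)}$, while $\Delta_Q$ contributes $e^{-sm\mathrm{Var}(Q)/2}$. For small $s$, the product of these factors is at most 1.

By (5), restoring the factors with $k\in K$ costs at most $e^{C\epsilon n}$. Taking the Gaussian mean of the exponential of $s$ times (20), we are left with $\exp(n[\Psi(s,q_s,\beta^2,\gamma,\chi)+o_\epsilon(1)])$. Lemma 4(ii) now proves (19).

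Let $t=\Lambda'(s)$. Markov's inequality and (19) give $\mathbb P(\mathrm{OPT}(A)\ge t)\le e^{-n\Lambda^*(t)+o(n)}$. For the reverse bound, tilt the law of $A$ by $e^{s'n\mathrm{OPT}(A)}$, with $s'$ slightly larger than $s$. By (19), the cost concentrates at $\Lambda'(s')>t$ under the tilted law. Undo the tilt and let $s'\downarrow s$. □

*Proof of Theorem 1(a).* The upper tail follows from (c), since $V>0$. For the lower tail, take $t<\mathrm{OPT}^*$ close to $\mathrm{OPT}^*$. By Corollary 9, $I_G(t;r)$ is bounded away from zero for $r$ in some interval $[r_1,\sigma]$ with $r_1<\sigma$. For $r<r_1$, Lemma 11 gives $J(r)\ge J(r_1)>0$. Hence $I(t)>0$, and (b) applies. □

## 5 Proof of Theorem 2

*Proof of (a) and (b).* Let $d=\mathrm{OPT}^*-t>0$ be small. Write $\mathrm{OPT}^*(r)$ for the typical cost at noise level $r$. It increases with $r$, because $\partial F_0/\partial(\sigma^2)>0$. Fix $r_1<\sigma$ close to $\sigma$. For $r\in[r_1,\sigma]$ with $t<\mathrm{OPT}^*(r)$, Corollary 9 and the envelope theorem give
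$$\frac{\partial I_G(t;r)}{\partial(r^2)}=\frac{\delta|s|\kappa'}2\in(0,Cd],\tag{21}$$
where $s$ solves $\Lambda'(s)=t$ at noise level $r$. Since $I_G\ge0$, it follows that
$$I_G(t;r)\ge I_G(t;\sigma)-Cd(\sigma^2-r^2)\qquad\text{for all }r\in[r_1,\sigma].$$
Values $r<r_1$ do not affect (2) when $d$ is small, since $\delta J(r_1)>I_G(t;\sigma)$. Lemma 11 with $\theta=2Cd/\delta$ now gives
$$I_G(t;\sigma)-\delta\,\Omega(2Cd/\delta)\le I(t)\le I_G(t;\sigma).$$
If $\mathbb EW^4<\infty$, then $\Omega(\theta)=o(\theta^2)$. Since $\Lambda^*(t)\sim d^2/(2V)$, this proves (a). For sub-Gaussian $W$ we may take $\Omega=0$, which proves the first two assertions of (b).

Suppose that $W$ is not sub-Gaussian. Along some sequence $T\to\infty$, the probability $p=\mathbb P(T\le|W|\le2T)$ satisfies $\log(1/p)=o(T^2)$. Also $pT^2\to0$.

Let $Q$ be the Student $t_5$ law scaled to variance $p$. If $T\le|W|\le2T$, draw $\Xi$ uniformly from $[W-1,W+1]$. Otherwise draw it independently from $Q$. The density of $Q$ decays polynomially, so
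$$\mathbb E(W-\Xi)^2\le\sigma^2-p(T^2-2),\qquad\mathrm{KL}(P_{W,\Xi}\|P_W\otimes Q)\le Cp\log(T/p)=o(pT^2).$$
Thus $J(r)=o(\sigma^2-r^2)$ along a sequence $r\uparrow\sigma$. The derivative (21) is strictly positive at $r=\sigma$, so $I(t)<I_G(t;\sigma)$. □

*Proof of (c).* Let $W\sim\mathsf N(0,\sigma^2)$. The relative entropy in (1) is at least the mutual information of $W$ and $\Xi$. Shannon's rate-distortion formula for a Gaussian source gives $J(r)\ge\log(\sigma/r)$. It therefore suffices to prove
$$I_G(t;\sigma)\le I_G(t;r)+\delta\log(\sigma/r).\tag{22}$$

In (11), compare the parameters $(q,r)$ with $(q',\sigma)$, where $q'=q+\sigma^2-r^2$. Passing to $q'$ does not decrease $U$, because $\nu\ge0$. With $j(x)=x-\log x$, we have
$$\frac2\delta R=\log\alpha-\log\sigma^2-j\Big(\frac{\sigma^2}{\alpha+q}\Big)-c^2\Big(\alpha-\frac1\theta\Big).$$
The ratio $\sigma^2/(\alpha+q')$ lies between $r^2/(\alpha+q)$ and the minimum point $1$ of the convex function $j$. So $R$ decreases by at most $\delta\log(\sigma/r)$. This proves (22).

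Now let $X_0=0$ and $W\not\sim\mathsf N(0,\sigma^2)$. Put $r^2=2t/\delta$ and let $t\to0$. In (11) at noise level $\sigma$, choose $\theta=r^{-2}$, $c=\theta^{3/4}$ and $\nu=0$. Then $U=\delta/2+o(1)$. Since $j\ge1$ and $c^2\ge\theta$, we have $\bar R\le-\delta/2-\delta\log(\sigma/r)$ for every $q$. Hence
$$I_G(t;\sigma)\ge\delta\log(\sigma/r)-o(1).\tag{23}$$
At noise level $r$, the choice $q=0$, $\alpha=1/\theta$ gives $U+R\ge0$ for all $\theta,c,\nu$. So $I_G(t;r)=0$, and $I(t)\le\delta J(r)$.

Let $\varphi_\sigma$ be the $\mathsf N(0,\sigma^2)$ density. There is a smooth compactly supported $g$ with
$$\int g\varphi_\sigma=\int xg\varphi_\sigma=0,\qquad\mathbb Eg(W)>0.$$
Otherwise $P_W$ would have a density $(a+a'x)\varphi_\sigma$, and positivity would force it to be $\varphi_\sigma$. Scale $g$ so that $|g|\le1/2$ and $\mathbb E\log(1+g(W))>0$.

Let $Q$ have density $(1+g)\varphi_\sigma$, and take its normalization as the entry law. This law is centered and sub-Gaussian. The coupling $\Xi=W+rZ$ gives
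$$J(r)\le\log\frac\sigma r+\frac{r^2}{2\sigma^2}-\mathbb E\log\big(1+g(W+rZ)\big).$$
Together with (23), this shows that $I(t)<I_G(t;\sigma)$ for all small $t$. □

## 6 Discussion

Formula (2) describes two ways in which the cost can be unusually small. The first is a collective fluctuation of the whole matrix, whose rate is the same for all entry laws. The second uses a few columns with coefficients of order $\sqrt n$. Their $\ell_1$ penalty is negligible, and with probability about $e^{-mJ(r)}$ they reduce the noise level from $\sigma$ to $r$. Gaussian columns do this at rate $\log(\sigma/r)$. Other columns cannot do better against Gaussian noise, which explains Theorem 2(c).

The proof in [Ngu17] passes through the elastic net and an extension of Kashin's theorem. It also uses the Bai–Yin law, where four moments and the condition $\delta\ne1$ enter. Here no bound on the singular values of $A$ is needed. The $\ell_1$ bound on the minimizer already limits the number of lattice points, and the few rows or columns of large norm can be discarded.

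We have not determined the upper tail far from $\mathrm{OPT}^*$. Lemma 12 still applies there, but our estimate that rules out a gain from $\xi$ requires small $s$. We have also not shown that $I$ is continuous for every entry law. At a jump, the proof of Theorem 1(b) only places the limit points between $I(t+)$ and $I(t-)$.
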